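# ONE COLD START PER WINDOW: HOW OFTEN A SELF-CENSORING CONFORMAL ALLOCATOR GIVES UP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An allocator that records every killed job as an infinite requirement keeps its conformal coverage in closed loop, but it must sometimes allocate $+\infty$. We determine how often. Let $W$ be the window, $\alpha$ the risk level and $k=\lfloor\alpha(W+1)\rfloor$. First, the rule never kills more than $k$ of any $W+1$ consecutive jobs. An allocator that knows the true quantile, and gives up only when this quota forces it to, is vacuous on a $\Theta(k^{-1/2})$ fraction of rounds. The censored rule is vacuous on only a $\Theta(1/k)$ fraction. Second, this is the endpoint of an inverse-square law: the conditional kill probability falls a fraction $y$ below target with probability $1/(ky^2)$, up to a logarithm that disappears at both ends of the range. Consequently the rule over-covers by $\Theta(\sqrt{\alpha/W})$. Third, with a growing pool it is vacuous at most $264/\alpha$ times in expectation over an infinite horizon. The windowed rule therefore pays for a cold start once per window. The results hold for i.i.d. residuals with any continuous law, with absolute constants.

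## 1. INTRODUCTION

A job that exceeds its allocation is killed, and its requirement is lost. The paper *Allocate Beyond What You See* [1] proves that a windowed allocator confined to its observed values eventually loses coverage. Its remedy is the *completion*, called dfree there: replace each censored residual by $+\infty$ and take the usual conformal quantile. This rule covers at every round.

Every finite margin of the completion is a value it has already seen. Its only way to look higher is a *vacuous* round, in which it allocates $+\infty$, or in practice a whole node. The frequency of these rounds is thus both its exploration rate and the frequency of its most expensive decision. The analysis in [1] leaves this frequency undetermined. Proposition 2 there says that the rule is vacuous when the censored fraction reaches about $\alpha$, and Proposition 6 treats the reveal rate as an external parameter. But in closed loop the rule chooses its own censored fraction, and it aims at $\alpha$, the very point of vacuity. **How often does the completion give up when it runs on its own data?**

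A natural guess is $k^{-1/2}$, since the kill count fluctuates on the scale $\sqrt k$ against a ceiling at $k$. This guess is right for an allocator that knows the quantile. It is wrong for the completion, because generous allocations leave large residuals in the pool, and these later keep the kill count away from the ceiling.

**Contributions.** (1) We prove that the long-run vacuity rate is $\Theta(1/k)$, and that the same holds under a physical cap (Corollary 1). The known-quantile benchmark has rate $\Theta(k^{-1/2})$ (Proposition 1). (2) We bound the whole lower tail of the conditional kill probability from both sides (Theorem 1), which gives the exact order of over-coverage. (3) For a growing pool we bound the total number of vacuous rounds by a constant, while a pathwise quota and per-round validity both hold (Theorem 2). (4) The main tool is a rearrangement argument showing that rare states of the loop say little about the order in which old observations will expire (Lemma 3).

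## 2. Related work

**Conformal prediction under self-censoring.** The completion, its domination of the uncensored conformal quantile [2], and its per-round validity are due to [1]. Our lower bound uses the ratchet idea of that paper. Ge, Bastani and Bastani [3] obtain $\tilde O(\sqrt T)$ regret under the same kind of feedback, using a monotone confidence-bound rule that keeps all its data.

**Pathwise coverage constraints.** Gui, Barber and Ma [4] enforce long-run coverage by overriding a conformal predictor when the constraint forces it. Our benchmark is a windowed, one-sided version of that device. Liu [5] finds the optimal set-size cost of allowing at most $\lfloor\alpha t\rfloor$ misses by time $t$, using controllers designed to slow down near the quota. The squared-deviation bounds in [5] limit the expected number of full sets to $O(\log T)$ for a known horizon and $O(T^{1/3})$ otherwise. Both papers observe every score. Under Liu's quota, Theorem 2 gives $O(1)$ full sets with censored feedback and no horizon. We claim no improvement on their own cost criteria.

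**Loss systems and rank-based chains.** Square-root blocking at critical load is classical for the Erlang system [6], and Proposition 1 is its discrete analogue. Swart [7] proves self-organized criticality for a different rank-based chain. We know of no earlier stationary analysis of the completion.

## 3. Problem setup

**The loop.** Residuals $r_t$ are i.i.d. with continuous CDF $F$. Fix $\alpha\le1/2$, and put $k=\lfloor\alpha(W+1)\rfloor$ and $p=k/W$, so that $|p-\alpha|\le1/W$. The margin $Q_t$ is the $k$-th largest of the last $W$ records. Job $t$ is recorded as $r_t$ if $r_t\le Q_t$, and as $+\infty$ otherwise.

**Uniform scale.** Call $U_t=1-F(r_t)$ the *input*, and let $\theta_t=1-F(Q_t)$ be the conditional kill probability. Small inputs are large jobs. Ignoring null events, the loop is

$$\theta_t=k\text{-th smallest of }Y_{t-W},\dots,Y_{t-1},\qquad Y_t=U_t\,\mathbf 1\{U_t\ge\theta_t\}.$$

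A kill is recorded as $0$, and round $t$ is vacuous iff $\theta_t=0$. The uncensored conformal rule uses $\theta^\star_t$, the $k$-th smallest of the last $W$ inputs.

**Notation.** For an integer interval $I$, let $b_v(I)=\#\{s\in I:U_s\le v\}$. Let $N_t(v)$ count the pool entries at most $v$, so that $\theta_t\le v$ iff $N_t(v)\ge k$. Constants $c,C>0$ are absolute and may change from line to line. For the windowed rule we assume $k\ge k_0$, an absolute constant.

**Lemma 1 (structure of the loop).**

(a) $Y_s\le v$ iff $U_s\le v\vee\theta_s$. Also $\theta_t\le\theta_t^\star$.

(b) On every residual sequence, any $W+1$ consecutive rounds contain at most $k$ kills.

(c) For fixed $v$, the truncated records $Z_s=Y_s\vee v$ evolve autonomously. Their $k$-th smallest value in the pool is $\varphi_s=\theta_s\vee v$. We have $Z_s=v$ if $U_s<\varphi_s$, and $Z_s=U_s$ otherwise.

(d) There is a stationary ergodic version in which $Y_t$ is a function of $(U_s)_{s\le t}$. From any initial pool, the loop almost surely coincides with it eventually.

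*(Proof: Appendix A.)* We work with this version, so probabilities are also almost-sure long-run frequencies. The quantity of interest is

$$\pi(y)=\Pr\big(\theta_t\le p(1-y)\big),\qquad 0<y\le1.$$

The vacuity rate is $\pi(1)$.

## 4. THE VACUITY RATE OF THE CLOSED LOOP

### 4.1 A benchmark that knows the quantile

Consider an allocator that knows $F$ and obeys the quota of Lemma 1(b). It allocates the true $(1-\alpha)$-quantile, except that it allocates $+\infty$ when the last $W$ rounds contain $k$ kills.

**Proposition 1 (square-root vacuity).** With $B\sim\mathrm{Bin}(W,\alpha)$, its vacuity rate is

$$\frac{(1-\alpha)\Pr(B=k)}{\Pr(B<k)+(1-\alpha)\Pr(B=k)}=\Theta(k^{-1/2}).$$

*(Proof: Appendix A.)*

### 4.2 An inverse-square law

**Theorem 1 (stationary tail of the completion).** For all $0<y\le1$,

$$c\min\Big\{1,\frac1{ky^2}\Big\}\ \le\ \pi(y)\ \le\ \frac{C}{ky^2}\,\min\Big\{\log\frac2y,\ \log(2+ky^2)\Big\}.$$

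*(Proof: Appendices B and C.)* The bounds match when $y$ is of order $1$ and when it is of order $k^{-1/2}$. Without censoring the corresponding probability is at most $e^{-ky^2/2}$. Self-censoring thus turns a Gaussian tail into a power law.

**Corollary 1 (what the completion costs).**

(i) The vacuity rate is $\Theta(1/(\alpha W))$.

(ii) If margins are capped at a value that a residual exceeds with probability $\rho\le\alpha/2$, the cap is allocated at rate $\Theta(1/(\alpha W))$.

(iii) Coverage equals $1-\alpha+\Theta(\sqrt{\alpha/W})$.

(iv) $c\,(\alpha/W)\log k\le\mathbb E(\theta_t-\alpha)^2\le C(\alpha/W)\log^2k$.

*(Proof: Appendix C.)* For comparison, the uncensored rule over-covers by less than $1/W$ and has mean squared error $\Theta(\alpha/W)$. In the notation of [1], part (i) says that the completion's own reveal rate satisfies $p_0W=\Theta(1/\alpha)$.

### 4.3 A growing pool pays only once

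Now start from an empty pool and keep every record. Round $t$ uses rank $k_t=\lfloor\alpha t\rfloor$, with $\theta_t=0$ if $k_t=0$. As in Lemma 1, the first $t$ rounds contain at most $\lfloor\alpha t\rfloor$ kills on every sequence, and $\mathbb E\theta_t\le\mathbb E\theta_t^\star\le\alpha$.

**Theorem 2 (bounded lifetime vacuity).** For the growing pool and all $0<y\le1$,

$$\frac c{\alpha y^2}\le\sum_{t\ge1}\Pr\big(\theta^\star_t\le\alpha(1-y)\big)\le\sum_{t\ge1}\Pr\big(\theta_t\le\alpha(1-y)\big)\le\frac{264}{\alpha y^2}.$$

*(Proof: Appendix A.)* Here censoring costs only a constant factor at every depth $y$. By Theorem 1, the windowed rule spends at least this order of time at depth $y\ge k^{-1/2}$ in *each* window, on average.

## 5. HOW THE LOOP BUILDS A BUFFER AND LOSES IT

### 5.1 The buffer principle

**Lemma 2 (buffer).** Let $0\le v'<v\le1$. Let $I$ be an interval of $W$ rounds, or any finite interval if the pool grows. With $k_t=k$ for the windowed rule,

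$$(v-v')\sum_{t\in I}\Pr(\theta_t\le v')\le1+\mathbb E\max_{t\in I}\,(N_t(v)-k_t)^+.$$

*Proof.* The left side is the expected number of rounds in $I$ with $\theta_t\le v'<U_t\le v$. Each of these jobs completes and leaves an entry in $(v',v]$. If there are $m\ge1$ of them, then at the last one $N_t(v)\ge N_t(v')+m-1\ge k_t+m-1$. ∎

While $\theta_t\le v$, the count $N_t(v)$ gains entries only at rate $v$. Its excess over $k_t$ must therefore be a random fluctuation accumulated during such rounds. Lemma 2 then bounds the time spent at depth $2y$ in terms of the time spent at depth $y$. The fixed point of this recursion is $y^{-2}$.

### 5.2 The old end of the window

With a window, $N_t(v)$ can also rise because too few entries expire. Those entries have influenced every allocation since they arrived, so they are not independent of the present state. A union bound over the window would lose a factor $\log k$. The next lemma avoids that loss. Put

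$$M=\max\Big\{1,\ \sup_{0<y\le1}ky^3\pi(y)\Big\}\le k.$$

**Lemma 3 (expiry deficits stay rare in rare states).** Let $0<y\le1/2$, $v=p(1-y)$, $0<\delta\le1$ and $\ell\ge1$. Then

$$\Pr\big(\theta_W\le v,\ b_v[0,\ell)\le(1-\delta)v\ell\big)\le C\,\frac Mk\,(y\delta^2)^{-3}e^{-c\delta^2p\ell}.$$

*(Proof: Appendix B, which also shows $M\le C$.)* Until a block begins to expire, later rounds see only the multiset of its records. Moreover, moving a kill earlier, in exchange for a small job, cannot undo a completion. These two facts let us shuffle the block by a correlation inequality.

### 5.3 The ratchet returns

The buffer expires with the window. If requirements happen to drift slightly downward for two windows, all large completed residuals leave the pool. The rule then cannot climb back without a vacuous round. A drift of the needed size is an ordinary $\sqrt k$ fluctuation, so it has constant probability. This is the source of the lower bound.

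## 6. DISCUSSION AND LIMITATIONS

- **Intermediate depths.** A logarithmic gap remains in Theorem 1 for $k^{-1/2}\ll y\ll1$, and hence in Corollary 1(iv). Parts (i)–(iii) and Theorem 2 are sharp in order.
- **Constants.** Theorem 1 gives long-run orders. We do not identify limiting constants or prove a useful mixing time, and we report no experiments.
- **Scope.** We analyze the fixed-level rule of Theorem 3 in [1], with i.i.d. residuals and a frozen predictor. Its adaptive-level variant is not covered. The lower bounds concern the completion, not all valid allocators.

## 7. CONCLUSION

The completion runs at its own vacuity threshold, yet it is vacuous on only $\Theta(1/\alpha)$ rounds per window, however long the window. What it sees after a generous allocation protects it for one window. With a growing pool that protection never expires, and the same cost is paid once.

## Appendix A. Proofs for Sections 3, 4.1 and 4.3

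**Proof of Lemma 1.** Parts (a) and (c) follow from the recursion and $Y_s\le U_s$. For (b), the last kill in the interval has fewer than $k$ kills in its pool, and that pool contains all earlier rounds of the interval.

For (d), consider a run of $W+k$ increasing inputs. Each of the last $W$ has $k$ smaller entries in its pool, so it completes. The pool after the run is therefore independent of the earlier state. Such runs occur infinitely often in both time directions. Starting from the latest one defines a stationary factor of the i.i.d. inputs, and any other trajectory joins it at the next run. ∎

**Proof of Proposition 1.** The last $W$ kill indicators form an irreducible chain on patterns with at most $k$ kills. Give a pattern with $n<k$ kills the weight $w_n=\alpha^n(1-\alpha)^{W-n}$, and put $w_k=\alpha w_{k-1}$. Fix the $W-1$ indicators shared by consecutive windows, with sum $n$. For $n<k$, the balance equations reduce to

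$$\alpha w_n=(1-\alpha\mathbf 1\{n+1<k\})\,w_{n+1},$$

which holds. For $n=k$ they are trivial. Summing the weights gives the formula. Since $|k-\alpha W|\le1$, the local and central limit theorems give its order. ∎

**Proof of Theorem 2.** Fix $T$ and let $w(y)=\sum_{t\le T}\Pr(\theta_t\le\alpha(1-y))$. For $y\le1/2$ and $v=\alpha(1-y)$, define the martingale

$$S_t=\sum_{s<t}\mathbf 1\{\theta_s\le v\}\big(\mathbf 1\{U_s\le v\}-v\big).$$

Doob's inequality gives $\mathbb E\max_{t\le T}|S_t|\le2\sqrt{\alpha w(y)}$.

Suppose $N_t(v)>k_t$, and let $\tau$ begin the current run of rounds with $\theta\le v$. Then $N_\tau(v)\le k_\tau$ and $k_t-k_\tau\ge v(t-\tau)-1$. By Lemma 1(a), $N_t(v)-k_t\le S_t-S_\tau+1$. Lemma 2 now yields

$$\alpha y\,w(2y)\le2+4\sqrt{\alpha w(y)}.$$

The finite number $g=\sup_y\alpha y^2w(y)$ thus satisfies $g\le4+16\sqrt g$, so $g\le264$. Let $T\to\infty$.

The middle inequality is $\theta_t\le\theta^\star_t$. For the first, the summand is $\Pr(\mathrm{Bin}(t-1,v)\ge k_t)$. For small $y$, the central limit theorem bounds it below by $c$ whenever $1/2\le\alpha y^2t\le1$. For the remaining $y$, count the $\lceil1/\alpha\rceil-1$ rounds with $k_t=0$. ∎

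## Appendix B. Proofs for Section 5.2 and the upper bound

We use two published inequalities.

- **FKG [8].** Under the uniform law on a finite distributive lattice, an increasing function and a decreasing function have nonpositive covariance.
- **Hoeffding [9].** If $X$ is the sum of $n$ draws without replacement from a $\pm1$ population with mean $\mu$, then $\mathbb Ee^{\lambda X}\le e^{n(\lambda\mu+\lambda^2/2)}$.

### B.1 Proof of Lemma 3

Let $\mathcal D(\delta,\ell)=\{b_v[0,\ell)\le(1-\delta)v\ell\}$ and $G(\delta,\ell)=\Pr(\theta_W\le v,\ \mathcal D(\delta,\ell))$. Put

$$x=\delta^2p\ell,\qquad\eta=10^{-7}y\delta^2,\qquad\eta_*=k^{-1/3},\qquad\Xi=\frac{M}{k\eta^3}e^{-x/512}.$$

We must show $G\le C\Xi$. For $x\le256$ this follows from $G\le\pi(y)$. For $x>256$ it suffices to prove

$$G(\delta,\ell)\le G(3\delta/4,2\ell)+C\Xi.\tag{1}$$

Indeed, each iteration multiplies $x$ by $9/8$ and $\eta^{-3}$ by $(4/3)^6$, so the error terms sum to at most $C\Xi$. The remainder tends to zero by the Chernoff bound $\Pr(\mathcal D(\delta,\ell))\le e^{-x/4}$.

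That Chernoff bound proves (1) if $\eta\le\eta_*$. It also does so if $\eta>\eta_*$ and $p\ell\ge\sqrt k$, since then $x\ge k^{1/6}$. So assume $\eta>\eta_*$ and $p\ell<\sqrt k$. In particular $2\ell\le W$.

**Step 1: a ceiling.** Put $v_-=p(1-\eta)\ge v$ and $v_+=p(1+\eta_*)$. Then $v_+/v_-\le e^{3\eta}$. Let

$$K=\{b_{v_+}[2\ell-W,0)\ge k\}.$$

On $K$ we have $\theta_s\le v_+$ throughout the block $[0,2\ell)$, whatever the inputs in the block. The count defining $K$ has mean at least $k+k^{2/3}/2$, so $\Pr(K^c)\le e^{-ck^{1/3}}\le C/k$. By independence, $\Pr(K^c\cap\mathcal D(\delta,\ell))\le C\Xi$.

**Step 2: few records lie near the threshold.** Call a record *near* if it lies in $(v_-,v_+]$. Let $a=\lceil\delta\ell/32\rceil\ge x/32>8$, and note that $3\eta\ell\le a$. Let $H$ be the event that $[0,\ell)$ contains at least $a$ near records. We show $\Pr(K\cap H)\le C\Xi$.

Put $\eta_j=2^{-j}\eta$ and $u_j=p(1-\eta_j)$. Let $J$ be the last index with $\eta_J\ge\eta_*$. On $H$, take the largest $j\le J$ such that all near records in $[0,\ell)$ exceed $u_j$. If $j<J$, a job with input at most $u_{j+1}$ completed, so the event

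$$D_j=\{\theta_s\le u_{j+1}\text{ for some }s\in[0,\ell)\}$$

occurs. Let $\Gamma=\{s\in[0,\ell):U_s\le v_+\}$. Define $D_j^+$ as the event that, for some $s\in[0,\ell)$,

$$\#\{i\in[s-W,0):Y_i\le u_{j+1}\}+|\Gamma\cap[0,s)|\ge k.$$

Then $K\cap D_j\subseteq D_j^+$ by Lemma 1(a). The event $D_j^+$ is determined by $\Gamma$ and the inputs before time $0$. Given these, the inputs on $\Gamma$ are independent and uniform on $(0,v_+)$.

If $D_j^+$ holds and all inputs on $\Gamma$ are at most $u_{j+1}$, then $D_j$ holds. The second condition has conditional probability at least $e^{-3\eta\ell}\ge e^{-a}$. Hence

$$\Pr(D_j^+)\le e^a\,\ell\,\pi(\eta_{j+1})\le\frac{8e^a\ell M}{k\eta_j^3}.$$

Let $D_J^+$ be the whole space. The last bound holds for it too, because $\eta_J<2\eta_*$.

Under the same conditioning, the probability that at least $a$ inputs on $\Gamma$ exceed $u_j$ is at most

$$\binom\ell a(2\eta_j)^a\le(64e\,\eta_j/\delta)^a\le(e^{-2}\sqrt{\eta_j})^a\le\eta_j^4e^{-2a}.$$

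Multiplying and summing over $j$ gives $\Pr(K\cap H)\le16\eta\ell e^{-a}M/k\le6ae^{-a}M/k\le C\Xi$.

**Step 3: the conditional law of the block.** Truncate at $v_-$ as in Lemma 1(c), writing $Z_s$ and $\varphi_s$. A position in $[0,2\ell)$ is an *atom* if $Z_s=v_-$, and *far* if $Z_s>v_+$. The other positions hold near records. Let $\mathcal G$ be generated by:

- all inputs outside the block;
- the positions and values of the near records;
- the number $m$ of atoms;
- the far values in order of appearance, without their positions.

The events $K$ and $H$ belong to $\mathcal G$. So does $\{\theta_W\le v_-\}$. Indeed, every round in $[2\ell,W]$ has the entire block in its pool, and the truncated recursion uses only the multiset of its values.

Work on $K\cap H^c$. What remains random in $Z$ is the set $\omega$ of atom positions, an $m$-subset of the non-near positions. Order these subsets by their prefix counts $s\mapsto|\omega\cap[0,s)|$. They form a distributive lattice under pointwise maximum and minimum of prefix counts.

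In the sequential likelihood, an atom contributes $\varphi_s(\omega)\in[v_-,v_+]$ and a far record contributes $1$. A near record $z$ at position $s$ contributes the indicator that its pool has at least $k$ entries at most $z$. That number of entries is a constant plus $|\omega\cap[0,s)|$. Thus

$$\Pr(\omega\mid\mathcal G)\ \propto\ \mathbf 1_A(\omega)\prod_{s\in\omega}\varphi_s(\omega)$$

for an *increasing* set $A$.

Mark an atom if its input is at most $v$, and list the marks in order of appearance. This splits the factor $\varphi_s$ into $v$ for a marked atom and $\varphi_s-v\le v_+-v$ for an unmarked one. The normalizing constant is at least $|A|v_-^m$. The joint conditional law of $\omega$ and the marks is therefore at most $e^{3\eta m}$ times the following reference law: $\omega$ is uniform on $A$, and the marks are independent $\mathrm{Bernoulli}(v/v_+)$ variables, independent of $\omega$.

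**Step 4: comparing the two halves.** Let $B_1=b_v[0,\ell)$ and $B_2=b_v[\ell,2\ell)$. These count the marked atoms in each half. Put $B=B_1+B_2$, $\lambda=\delta/16$ and

$$\Phi=\exp\{\lambda(B_2-B_1)-2\lambda^2B\}.$$

For a fixed list of marks, $\Phi$ is decreasing in $\omega$. By FKG, dropping the restriction to $A$ can only raise its mean under the reference law.

Once the restriction is dropped, the marked positions form, given $B$, a uniform subset of the non-near positions. Label these positions $-1$ in the first half and $+1$ in the second. On $H^c$ their mean label is at most $(a-1)/\ell\le\lambda/2$. Hoeffding's inequality bounds the mean of $\Phi$ given $B$ by $e^{-\lambda^2B}$. Since $v/v_+\ge1/4$, averaging over $B$ gives at most $e^{-m\lambda^2/8}$. Hence

$$\mathbb E[\Phi\mid\mathcal G]\le e^{3\eta m-m\lambda^2/8}\le1\qquad\text{on }K\cap H^c.$$

On $\mathcal D(\delta,\ell)\setminus\mathcal D(3\delta/4,2\ell)$ we have $B_1\le(1-\delta)v\ell$ and $B>2(1-3\delta/4)v\ell\ge v\ell/2$. It follows that $B_2-B_1\ge\delta B/4=4\lambda B$, and so $\log\Phi\ge2\lambda^2B\ge x/512$.

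By the conditional Markov inequality, the intersection of this event with $K\cap H^c\cap\{\theta_W\le v_-\}$ has probability at most $\pi(\eta)e^{-x/512}\le\Xi$. Since $v\le v_-$, this and Steps 1 and 2 prove (1). ∎

### B.2 Proof of the upper bound in Theorem 1

Fix $y\le1/2$. Put $v=p(1-y)$ and $\delta=y/100$, and define

$$R_s^+=\sup_{\ell\ge0}\{b_v[s,s+\ell)-(1+\delta)v\ell\},\qquad R_s^-=\sup_{\ell\ge0}\{(1-\delta)v\ell-b_v[s,s+\ell)\}.$$

Let $\tilde R_s^-$ be the second supremum restricted to $\ell\le W$. Exponentiating the two walks, with parameters $\log(1+\delta)$ and $\delta$ respectively, gives supermartingales. Hence

$$\Pr(R_s^\pm>z)\le e^{-\delta z/2}.\tag{2}$$

**Excursions.** Let $\mathcal T=\{s\in[-W,W):\theta_s\le v,\ U_s\le v\}$. Suppose $t\in[0,W)$ and $N_t(v)>k$. Let $\tau\ge t-W$ be minimal such that $\theta\le v$ throughout $[\tau,t]$. On that interval a record is at most $v$ iff its input is. Let $s$ be the first round of $\mathcal T$ in $[\tau,t)$. It exists in each of the following cases because $N_t(v)>k$.

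- If $\tau>t-W$, then $N_\tau(v)=k$ and $N_s(v)\le k$. So $N_t(v)-k\le b_v[s,t)-b_v[s-W,t-W)$.
- If $\tau=t-W$, then $N_t(v)-k=b_v[s,t)-pW\le R^+_s$, since $(1+\delta)v\le p$.

In both cases $N_t(v)-k\le R_s^++\tilde R^-_{s-W}+2\delta v(t-s)$. Moreover, $t-s$ is at most the number of rounds in $[-W,W)$ with $\theta\le v$. Lemma 2 with $v'=p(1-2y)$ gives

$$ky\,\pi(2y)\le1+4\delta k\,\pi(y)+\mathbb ER,\qquad R=\max_{s\in\mathcal T}\,(R_s^++\tilde R^-_{s-W}),\tag{3}$$

where an empty maximum is zero. We bound $\mathbb ER$ in two ways.

**First bound.** Split $[-2W,W)$ into at most $3ky^2+1$ intervals of length at most $\lceil1/(py^2)\rceil$. If $s$ lies in the interval that starts at $i$, then

$$R_s^\pm\le R_i^++R_i^-+2\delta v(s-i)\le R_i^++R_i^-+1/y.$$

By (2) and a union bound, $\mathbb ER\le(C/y)\log(2+ky^2)$.

**Second bound.** Since $R_s^+\le1+R_{s+1}^+$,

$$\Pr(s\in\mathcal T,\ R_s^+>z)\le v\,\pi(y)\,e^{-\delta(z-1)/2}.$$

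Since $\tilde R^-_{s-W}$ depends only on inputs before $s$,

$$\Pr(s\in\mathcal T,\ \tilde R^-_{s-W}>z)=v\Pr(\theta_W\le v,\ \tilde R_0^->z).$$

Suppose $\tilde R_0^->z\ge2$. Round the maximizing length down to $\ell=i\lceil1/p\rceil$. Then $b_v[0,\ell)\le(1-\delta)v\ell-z/2$, which forces $i\ge1$. So $\mathcal D(\delta',\ell)$ holds with $\delta'=\delta+z/(2v\ell)\le1$, and $\delta'^2p\ell\ge\delta^2i+\delta z$. Summing Lemma 3 over $i$ gives

$$\Pr(\theta_W\le v,\ \tilde R_0^->z)\le C(M/k)\,y^{-11}e^{-cyz}.$$

Now sum over $s$ and use $2Wv\le2k$. We obtain $\Pr(R>2z)\le CMy^{-11}e^{-cyz}$, and hence $\mathbb ER\le(C/y)\log(2M/y)$.

**Closing the recursion.** With $f(y)=ky^2\pi(y)$, inequality (3) becomes

$$f(2y)\le0.16\,f(y)+C\min\{\log(2M/y),\ \log(2+ky^2)\}.\tag{4}$$

Multiply by $2y$ and take the supremum over $y\le1/2$. This gives $M\le0.32M+C(1+\log M)$, so $M\le C$. Finally, iterate (4) through $y/2,y/4,\dots$. The remainder vanishes because $f\le k$, and the resulting series is at most $C\min\{\log(2/y),\log(2+ky^2)\}$. ∎

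## Appendix C. Proofs of the lower bound and Corollary 1

### C.1 The buffer is lost with constant probability

Put $\Delta=p/\sqrt k$. Let $\psi(u)=-u$ on $[0,2]$ and $\psi(u)=3u-8$ on $[2,3]$. Let $\mathcal E$ be the event that both of the following hold:

1. $|b_p[t-W,t)-k-\sqrt k\,\psi(t/W)|\le0.1\sqrt k$ for all $t\in[0,3W]$.
2. Every convex subset of $[-1,3]\times[0,3]$ contains $(\text{its area}\pm0.05)\sqrt k$ of the points $\big(s/W,\,(U_s-p)/\Delta\big)$.

Then $\Pr(\mathcal E)\ge c$. To see this, take any sequence with $k\to\infty$ along which $p$ converges; the limit is at most $1/2$. Donsker's theorem and the full support of Wiener measure bound the probability of the first condition away from zero, since $\psi$ is the unit-lag increment of a continuous function. The second condition has probability tending to one, by the law of large numbers on a fixed fine grid.

On $\mathcal E$, counting inputs shows that $\theta_s^\star\le p+(s/W+0.2)\Delta$ on $[0,2W]$, and that $\theta_s^\star\le p+3\Delta$ on $[0,3W]$. For $t\in[W,2W]$, Lemma 1(a) therefore bounds $N_t(p)$ by $b_p[t-W,t)$ plus the number of points in a trapezoid of area $t/W-0.3$. Thus

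$$N_t(p)\le k+\sqrt k\,\big(-t/W+0.1+t/W-0.3+0.05\big)<k.$$

So $\theta_t>p$ on $[W,2W]$, and the pool at time $2W$ has no entry in $(0,p]$.

On the other hand, $b_p[2W,3W)>k$. By Lemma 1(b), some job in $[2W,3W)$ with input at most $p$ completes. At the first such job, $\theta_t\le p$ and the pool still has no entry in $(0,p]$. Hence $\theta_t=0$. Therefore

$$c\le\Pr(\mathcal E)\le\sum_{t\in[2W,3W)}\Pr(\theta_t=0,\ U_t\le p)=k\,\pi(1).\tag{5}$$

### C.2 Time spent at depth $y$

Since $\pi$ is nonincreasing and (5) holds, it suffices to treat $3/\sqrt k\le y\le y_0$, for a small absolute constant $y_0$. Put $v=p(1-y)$ and $L=\lfloor1/(py^2)\rfloor\le W/9$.

Let $\sigma$ be the first vacuous round from $2W$ on. Define

$$\mathcal E'=\{2W<\sigma<3W,\ \ p<\theta_s\le p+3\Delta\ \text{ for all }s\in[W,\sigma)\}.$$

This event is determined by the inputs before $\sigma$. It contains $\mathcal E$: on $[2W,\sigma)$ each level equals a completed record from a round at least $W$, and so exceeds $p$ by induction.

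**An auxiliary kill sequence.** For $s\in[W,4W)$, let $e_s$ indicate that $U_s$ is below $\theta_s$ clipped to $[p,p+3\Delta]$. Write $e(I)=\sum_{s\in I}e_s$. On $\mathcal E'$ these are the kill indicators before $\sigma$, and $\sigma$ equals

$$\sigma'=\min\{t\ge2W:e[t-W,t)\ge k\}.$$

For a constant $\beta$, call $t$ *rough* if $e[t-W,t-W+\ell)>p\ell+\beta/y$ for some $\ell\le L$. Let $\mathcal R$ be the event that $\sigma'\in(2W,3W)$ and $\sigma'$ is rough.

**Roughness for independent kills.** Let $\Pr_0$ make the $e_s$ i.i.d. Bernoulli$(p)$. Put $n=\lfloor W/4\rfloor$, and cover $(2W,3W)$ by the five intervals $(t_0,t_0+n]$ with $t_0=2W+in$, $0\le i\le4$. If $\sigma'$ lies in one of them, then $\sigma'-t_0$ is the first time that the centered walk

$$S_j=e[t_0,t_0+j)-e[t_0-W,t_0-W+j)$$

hits the level $k-e[t_0-W,t_0)\ge1$.

For fixed $h\ge1$, let $A_h$ be the event that $S$ first hits $h$ at some $j\le n$ and $t_0+j$ is rough. The strong Markov property and Kolmogorov's inequality give $\Pr_0(A_h)\le\beta^{-2}\Pr_0(\max_{j\le n}S_j\ge h)$.

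The event $A_h$ does not involve the indicators in $[t_0-W+2n,t_0)$. There are at least $W/2$ of these, so their sum has point masses at most $C/\sqrt k$. Given $A_h$, the required level thus equals $h$ with probability at most $C/\sqrt k$. Summing over $h$ and the five intervals, and applying Doob's inequality,

$$\Pr\nolimits_0(\mathcal R)\le\frac{C}{\beta^2\sqrt k}\,\mathbb E_0\max_{j\le n}S_j\le\frac C{\beta^2}.$$

**Change of measure.** Under the true law, each $e_s$ has conditional mean in $[p,p+3\Delta]$ given the earlier indicators. The likelihood ratio therefore has $\Pr_0$-second moment at most

$$\Big(1+\frac{9\Delta^2}{p(1-p)}\Big)^{3W}\le e^{27/(1-p)}\le C.$$

By Cauchy–Schwarz, $\Pr(\mathcal R)\le C/\beta$. Fix $\beta$ large enough that $\Pr(\mathcal E'\setminus\mathcal R)\ge c$.

**After the vacuous round.** On $\mathcal E'\setminus\mathcal R$, for every $\ell\le L$,

$$N_{\sigma+\ell}(v)\ge k-p\ell-\beta/y+b_v[\sigma,\sigma+\ell).$$

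The inputs from $\sigma$ on are independent of this event. For small enough $y_0$, Donsker's theorem shows that, with probability at least $c$,

$$b_v[\sigma,\sigma+\ell)-v\ell\ge(\beta+1)/y\qquad\text{for all }\ell\in[L/2,L].$$

Since $(p-v)\ell\le1/y$, all these rounds have $\theta_{\sigma+\ell}\le v$. They lie in $[2W,4W)$. Hence $2W\pi(y)\ge cL$, that is, $\pi(y)\ge c/(ky^2)$. This completes the proof of Theorem 1. ∎

### C.3 Proof of Corollary 1

Part (i) is Theorem 1 at $y=1$.

For (ii), the capped rule's records, truncated at $\rho$, obey the recursion of Lemma 1(c). So the cap is allocated at rate $\pi(1-\rho/p)$, and $1-\rho/p\ge1/3$.

For (iii), the kill rate is $\mathbb E\theta_t$. Theorem 1 gives

$$\alpha-\mathbb E\theta_t\le\frac1W+p\int_0^1\pi(y)\,dy\le\frac{Cp}{\sqrt k}.$$

Conversely, $\mathbb E\theta_t^\star=k/(W+1)\le\alpha$, and a Chernoff bound gives $\Pr(\theta_t^\star\le p(1-y/2))\le e^{-ky^2/8}$. Hence

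$$\alpha-\mathbb E\theta_t\ge\mathbb E(\theta^\star_t-\theta_t)\ge\frac{py}2\big(\pi(y)-e^{-ky^2/8}\big).$$

Taking $y$ to be a large constant multiple of $k^{-1/2}$ makes this at least $cp/\sqrt k$.

For (iv), integrate Theorem 1 in the identity $\mathbb E[((p-\theta_t)^+)^2]=2p^2\int_0^1y\,\pi(y)\,dy$. The part above $p$ contributes at most $\mathbb E(\theta_t^\star-p)^2\le Cp^2/k$. Replacing $p$ by $\alpha$ changes the root mean square by at most $1/W$. ∎
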